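\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diag{diag}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\one{{\bf 1}}

\begin{document}

\title{Every proper convex cone is a face of a cone of copositive Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let ${\cal T}_m \subset \R^{m+1}$ be the cone of symbols of bandwidth $m$ whose symmetric circulant matrices are copositive in every order $n > 2m$, or equivalently, whose bi-infinite Toeplitz matrix is copositive. We show that for every $k$ there is an $m$ such that every closed pointed convex cone of dimension $k$ is linearly isomorphic to a face of ${\cal T}_m$. The cone need not be semi-algebraic. Its image is also a face of the cone of all bi-infinite copositive matrices, and it is a limit of faces of the ordinary copositive cones which consist of circulant matrices. For a cone with non-empty interior in $\R^k$, the isomorphism can be chosen rational if and only if the cone is defined by a recursively enumerable system of integer linear inequalities. It follows that for large fixed $m$, extremality of an integer symbol is a $\Pi_2^0$-complete property. We prove a similar universality theorem for the linear sections of the dual cone, which is the closure of the set of autocorrelations of nonnegative sequences. Finally, we describe ${\cal T}_2$ explicitly in terms of copositive matrices with circulant zero support set.
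\end{abstract}

\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is {\it copositive} if $x^TAx \geq 0$ for all $x \in \R_+^n$. These matrices form the copositive cone ${\cal C}^n$. A copositive matrix is {\it exceptional} if it is not the sum of a positive semi-definite and a nonnegative matrix. A {\it zero} of $A$ is a non-zero vector $u \geq 0$ with $u^TAu = 0$.

The extreme rays of ${\cal C}^n$ are known for $n \leq 6$ \cite{H12,AHD}. In higher orders much of our knowledge comes from matrices with cyclic symmetry, beginning with the Horn matrix \cite{HN}. Hildebrand \cite{H17} studied the faces of ${\cal C}^n$ defined by $n$ zeros whose supports are the cyclic intervals of length $n-2$. The exceptional matrices in these faces are said to have {\it circulant zero support set}. He related these faces to periodic linear dynamical systems and showed that they are given by linear matrix inequalities. His extremal matrices have since been used to find the least dimension of a maximal face of the completely positive cone in odd order \cite{KT}.

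Among the examples in \cite{H17} is, for every $n \geq 5$, the pentadiagonal circulant matrix of order $n$ whose diagonals are
\begin{equation} \label{corner}
a^n = (\alpha_n,-\gamma_n,1), \qquad \alpha_n = 2 + 4\cos\tfrac{\pi}{n}\cos\tfrac{3\pi}{n}, \qquad \gamma_n = 2\cos\tfrac{\pi}{n} + 2\cos\tfrac{3\pi}{n}.
\end{equation}
We shall see that the same three numbers give a copositive circulant matrix in every order at least 5. This suggests fixing the bandwidth $m$ and letting the order vary. We obtain the cone ${\cal T}_m$ of all $a = (a_0,\dots,a_m)$ for which the bi-infinite Toeplitz matrix $(a_{|i-j|})$ is copositive. It is the copositive counterpart of the cone of nonnegative cosine polynomials. Its elements are the linear inequalities satisfied by the autocorrelations of nonnegative sequences. Bounds on the gain of a finite filter on nonnegative inputs, a quantity studied in \cite{Ebihara}, are inequalities of this kind.

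In this paper we determine which cones occur as faces of the cones ${\cal T}_m$. A face is necessarily closed, convex, and pointed. Our main result is that there is no other restriction, and that the bandwidth depends only on the dimension. {\it For every $k$ there is an $m$ such that every closed pointed convex cone of dimension $k$ is linearly isomorphic to a face of ${\cal T}_m$} (Theorem \ref{thm:main}). For instance, one cone ${\cal T}_m$ has among its faces the cones over all planar convex bodies.

These faces do not arise merely from imposing Toeplitz structure. They are faces of the cone of all bi-infinite copositive matrices. The same linear family of symbols also defines a face of ${\cal C}^n$ for every large $n$, and these faces converge to the prescribed cone. A limit cannot be avoided here, since the faces of ${\cal C}^n$ are semi-algebraic. Our bandwidth $m$ is very large, and we do not claim that the faces are exposed.

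We also characterize the full-dimensional cones which can be embedded as faces by a rational map. They are those defined by recursively enumerable systems of integer inequalities. Consequently, for large $m$ the integer points on the extreme rays of ${\cal T}_m$ cannot even be enumerated by an algorithm (Corollary \ref{cor:extreme}). This contrasts with the finite extremality test for ${\cal C}^n$ in \cite{DH}. The dual cones ${\cal T}_m^*$ are universal for linear sections (Theorem \ref{thm:dual}). At the other end of the scale, ${\cal T}_2$ has an explicit description, and the non-polyhedral part of its boundary consists of symbols of matrices with circulant zero support set (Theorem \ref{thm:penta}).

Convex sets which have all compact convex sets of a given dimension as sections were constructed by Grz\c{a}\'slewicz \cite{Grz}. His sets are built for that purpose, whereas ${\cal T}_m$ is given in advance. It is also known that ${\cal C}^n$ is not a spectrahedral shadow for $n \geq 5$ \cite{BKT}, and that nonnegativity of symmetric functions in all numbers of variables is undecidable \cite{DS}.

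The proof replaces the linear systems of \cite{H17} by the piecewise linear system $x_{t+1} = (Wx_t)_+$. In Section \ref{sec:systems} we construct a system whose trajectory lists the inequalities defining a given cone. Simulating machines in this way, and storing an infinite tape in one real number, are ideas from \cite{KCG,SS94,SS95}. In Section \ref{sec:sections} we encode the system in a quadratic form and obtain the cone as a section of ${\cal T}_m$. For the encoding of finite piecewise linear circuits by quadratic programs, see \cite{FGHS}. In Section \ref{sec:faces} we turn the section into a face by adding diagonals which create many zeros. This uses the description of faces by zeros \cite{Baumert,DH} and extends the way in which entries $-1$ force other entries in the matrices of Hoffman and Pereira \cite{HP}. Sections \ref{sec:dual} and \ref{sec:penta} treat the dual cone and bandwidth 2. One combinatorial proof is deferred to the appendix.

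\subsection{Further notations}

A {\it symbol} is a finitely supported real sequence $a = (a_l)_{l \in \Z}$ with $a_{-l} = a_l$. The indices $l$ are called {\it lags}. The symbol has {\it bandwidth} $m$ if $a_l = 0$ for $|l| > m$, and we then identify it with $(a_0,\dots,a_m)$. We put $T(a) = (a_{i-j})_{i,j \in \Z}$ and write $T_n(a)$ for its principal submatrix on $n$ consecutive indices. For $n > 2m$, $C_n(a)$ is the circulant matrix of order $n$ with first row $(a_0,\dots,a_m,0,\dots,0,a_m,\dots,a_1)$.

A symmetric matrix indexed by $\Z$ is copositive if all its finite principal submatrices are. These matrices form the cone ${\cal C}^{\Z}$, and ${\cal T}_m = \{ a \in \R^{m+1} \,|\, T(a) \in {\cal C}^{\Z} \}$. A matrix has {\it period} $P$ if $A_{i+P,j+P} = A_{ij}$ for all $i,j$. By continuity, a copositive periodic band matrix is nonnegative on all square summable sequences $x \geq 0$.

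We denote by $e_i$ the basis vectors, by $\one$ the all-ones vector, and by $x_+$ the element-wise positive part of $x$. Norms are Euclidean.

\begin{definition}
A convex cone $K \subset \R^k$ is {\sl proper} if it is closed, contains no line, and has non-empty interior. It is {\sl effective} if $K = \{ p \,|\, \langle g,p \rangle \geq 0\ \forall\, g \in E \}$ for a recursively enumerable set $E \subset \Z^k$.
\end{definition}

Every closed pointed convex cone is proper in its linear span, so it suffices to consider proper cones.

\section{Conditions for copositivity}

In this section we collect three elementary tools.

\begin{lemma} \label{lem:circ}
If $a \in {\cal T}_m$, then $C_n(a) \in {\cal C}^n$ for all $n > 2m$. If $a \in \R^{m+1} \setminus {\cal T}_m$, then there are a neighbourhood $U$ of $a$ and an $n_0$ such that $C_n(b) \notin {\cal C}^n$ for all $b \in U$ and $n \geq n_0$.
\end{lemma}

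\begin{proof}
The value of $T(a)$ on $N$ consecutive copies of $x \in \R_+^n$ is $Nx^TC_n(a)x + O(1)$. This gives the first claim. For the second, take a finitely supported $x \geq 0$ with $x^TT(a)x < 0$. Padded with zeros, it satisfies $x^TC_n(b)x = x^TT(b)x$ for all $b \in \R^{m+1}$ once $n$ is large.
\end{proof}

A finite index set $S$ is {\it critical} for a symmetric matrix $A$ if the principal submatrix $A_S$ is not copositive and $S$ is minimal with this property. The {\it graph} of $S$ has an edge between distinct $i,j \in S$ whenever $A_{ij} < 0$. Part (b) of the next lemma is the shifting argument of Motzkin and Straus \cite{MS}.

\begin{lemma} \label{lem:critical}
Let $S$ be critical for $A$. Then:
\begin{itemize}
\item[(a)] $S$ does not contain the support of a non-zero vector $u \geq 0$ with $Au \geq 0$;
\item[(b)] $2A_{ij} < A_{ii} + A_{jj}$ for distinct $i,j \in S$;
\item[(c)] the graph of $S$ is connected;
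\item[(d)] $A_S$ has only one negative eigenvalue.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ minimize the form $A_S$ on the standard simplex. By minimality of $S$, every minimizer is positive. Hence $(Ax)_i = x^TAx < 0$ for $i \in S$, and $A_S$ is positive semi-definite on $\one^\perp$. The latter gives (d). A vector as in (a) would satisfy $0 \leq x^TAu < 0$. If (b) fails, then the form is concave along $e_i - e_j$, and there is a minimizer with a zero entry. If (c) fails, then $x^TAx$ is at least the sum of the values on the components, and these are nonnegative.
\end{proof}

\begin{lemma} \label{lem:face}
Let $Z$ be a set of pairs $(u,i)$, where $u \geq 0$ has finite support and $i$ is an index. Then the copositive matrices $X$ with $u^TXu = 0$ and $(Xu)_i = 0$ for all $(u,i) \in Z$ form a face. This holds both in ${\cal C}^n$ and in ${\cal C}^{\Z}$.
\end{lemma}

\begin{proof}
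Suppose $X,Y$ are copositive and $X+Y$ satisfies the equations. Then $u^TXu = u^TYu = 0$. Since $u$ minimizes both forms on the orthant, $Xu \geq 0$ and $Yu \geq 0$. Hence $(Xu)_i = (Yu)_i = 0$.
\end{proof}

\section{Piecewise linear systems} \label{sec:systems}

In this section we construct, for each $k$, one dynamical system which can produce the defining inequalities of any proper cone in $\R^k_+$. The cone enters only through the initial condition. Property (iii) below is needed only in Section \ref{sec:dual}.

\begin{lemma} \label{lem:machine}
For every $k$ there exist a dimension $\ell$, a rational $\ell \times \ell$ matrix $W$ with $\|W\| \leq \frac12$, a difference $c \in \R^\ell$ of two distinct basis vectors, and a basis vector $c' \in \R^\ell$ with the following property. Put $F(x) = (Wx)_+$. For every proper cone $K \subset \R_+^k$ there is a nonnegative $\ell \times k$ matrix $V$, rational if $K$ is effective, such that:
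\begin{itemize}
\item[(i)] for each $t \geq 0$ the map $p \mapsto F^t(Vp)$ is linear on $\R_+^k$ and vanishes there only at $p = 0$;
\item[(ii)] the vectors $g_t$ defined by $\langle g_t,p \rangle = \langle c,F^t(Vp) \rangle$, $p \in \R^k_+$, satisfy
\[ K = \{ p \in \R^k \,|\, \langle g_t,p \rangle \geq 0\ \forall\, t \geq 0 \}; \]
\item[(iii)] if $p \in K$, $\langle \one,p \rangle = 1$, and $N \geq 1$ is an integer, then $x_t = F^t(Vp + 3^{-N}c')$ satisfies $\langle c,x_t \rangle \geq 0$ for all $t$ and vanishes for large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
We first describe a machine. Its state is a vector $\xi$ of registers with values in $[0,1]$, namely:
\begin{itemize}
\item a constant $\xi_0 = 1$ and a rational label of the current instruction;
\item finitely many counters, the integer $N \geq 0$ being stored as $3^{-N}$;
\item a tape $\omega = \sum_{i \geq 1} \omega_i3^{-i}$ with digits $\omega_i \in \{0,2\}$;
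\item inputs $p_1,\dots,p_k$ with sum 1, accumulators $\alpha^\pm$, and outputs $\beta^\pm$;
\item a fuse $\eta$.
\end{itemize}
An instruction may increment a counter, or test it for zero and otherwise decrement it. It may branch on $\omega_1$ and replace $\omega$ by $3\omega - \omega_1$. It may replace $\alpha^\pm$ by $\frac12(\alpha^\pm + \langle \sigma^\pm,p \rangle)$ for given $\sigma^\pm \in \{0,1\}^k$. Finally, it may copy $\alpha^\pm$ to $\beta^\pm$ and reset $\alpha^\pm$ to zero. At each step the fuse is tripled if $\eta \leq \frac13$. If $\eta = 1$, then all registers, including $\xi_0$, are set to zero instead.

Let $g \in \Z^k$. By feeding the binary digits of $g_+$ and $(-g)_+$ into the accumulators and then copying, the machine can make $\beta^+ - \beta^-$ equal to $2^{-j}\langle g,p \rangle$ for some $j$. We say that it {\it prints} $g$. Counter programs can simulate Turing machines \cite{Minsky}. We may therefore fix a program which, given $e$ in its first counter, simulates the $e$-th Turing machine reading the digits of $\omega$, and prints the integer vectors which that machine outputs. If the simulation halts, the program idles.

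The dual cone of $K$ has non-empty interior, so $K$ is defined by a countable list of integer inequalities. Write this list on the tape and let $e$ be a machine which copies it. If $K$ is effective, take instead $\omega = 0$ and a machine which enumerates the list. Start with $\alpha^\pm = \beta^\pm = \eta = 0$. Since $\langle \one,p \rangle = 1$, the initial state can be written as a nonnegative linear function of $p$.

It remains to realize the steps of the machine by a map $F$. Each step is given by a rational linear map $L_B$ on one of finitely many disjoint compact rational boxes $B = \{1\} \times \prod_{j \geq 1} [\underline b_j,\overline b_j]$. One box is given by $\eta = 1$. Each of the others requires $\eta \in [0,\frac13]$, fixes the instruction label, and restricts the tested register, if any, to $[0,\frac13]$, $[\frac23,1]$, or $\{1\}$. Put
\[ d_B(\xi) = \sum_{j \geq 1} \big( (\underline b_j\xi_0 - \xi_j)_+ + (\xi_j - \overline b_j\xi_0)_+ \big), \qquad \Phi(\xi) = \sum_B \big( L_B\xi - Md_B(\xi)\one \big)_+. \]
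For a large integer $M$ the summand belonging to $B$ vanishes on all other boxes. Thus $\Phi$ performs one step on every state of a run, and $\Phi(0) = 0$.

Let $x$ consist of three blocks. The first holds $\xi$, the second a copy of $\xi$ and the positive parts occurring in the $d_B$, and the third the summands of $\Phi$. Each block is computed as the positive part of a linear function of the preceding one, and the next state is computed in the same way from the third. This defines a block cyclic matrix $W$ with $F^3(\xi,0,0) = (\Phi(\xi),0,0)$. Let $Vp$ be the initial state, placed in the first block. Let $\langle c,x \rangle$ be $\beta^+ - \beta^-$ in that block, and let $c'$ be the basis vector of its fuse.

The sequence of boxes does not depend on $p$. Neither do the positive parts in the $d_B$, because the registers depending on $p$ are never tested. So all blocks are affine in $p$ on the simplex, and by homogeneity linear on $\R_+^k$. At every time one block holds a copy of $\xi_0$. This proves (i). The non-zero $g_t$ are positive multiples of the printed vectors, and all of these occur, which proves (ii). A run with initial fuse $3^{-N}$ has the same outputs until it is set to zero, which proves (iii). Finally, multiplying $W$ by a small rational $\lambda > 0$ multiplies $F^t$ by $\lambda^t$ and preserves (i)--(iii).
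\end{proof}

\section{Copositive matrices and piecewise linear systems} \label{sec:sections}

In this section we realize a proper cone $K \subset \R^k$ as a linear section of some ${\cal T}_m$. Choose $k$ linearly independent rational functionals which are positive on $K \setminus \{0\}$, and take them as $p_1-p_2,\dots,p_{k-1}-p_k,p_k$. After this rational change of coordinates, which we assume from now on,
\begin{equation} \label{order}
p_1 > p_2 > \dots > p_k > 0 \qquad \forall\ p \in K \setminus \{0\}.
\end{equation}

The following lemma allows us to work with periodic matrices. It is proved in the appendix.

\begin{lemma} \label{lem:toeplitz}
For all $P,w \geq 1$ there exist an integer $m$, a strictly increasing map $\phi: \Z \to \Z$, and a linear map $(A,\alpha) \mapsto b \in \R^{m+1}$ with the properties below. Here $\alpha \in \R$, and $A$ is a symmetric matrix of period $P$ and bandwidth $w$. For a sequence $z$, let $\hat z$ have the entry $z_i/2$ at the positions $\phi(2i),\phi(2i+1)$ and zeros elsewhere.
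\begin{itemize}
\item[(i)] $\hat z^TT(b)\hat z = z^TAz$ for all square summable $z$.
\item[(ii)] $b_0 = \alpha$, and the values taken by the sequence $b$ are $\alpha$, the numbers $2A_{ii} - \alpha$, and the off-diagonal entries of $A$.
\item[(iii)] If $A$ is copositive and $\alpha \geq A_{ii}$ for all $i$, then $b \in {\cal T}_m$.
\end{itemize}
\end{lemma}

A {\it family} is a symbol whose coefficients are linear functionals of $p \in \R^k$.

\begin{lemma} \label{lem:section}
There is a finite set $\Gamma \subset [-1,1]$, depending on $K$, such that for every sufficiently small $\varepsilon > 0$ there is a family $b$ with the following properties.
\begin{itemize}
\item[(i)] $T(b(p))$ is copositive if and only if $p \in K$.
\item[(ii)] $b_0 = p_1$. Every coefficient is either $\gamma p_1$ with $\gamma \in \Gamma$, or one of the functionals $\pm\varepsilon p_j$, and all $2k$ of the latter occur.
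\item[(iii)] The bandwidth of $b$ is bounded in terms of $k$. If $K$ is effective and $\varepsilon$ is rational, then $b$ is rational.
\end{itemize}
\end{lemma}

\begin{proof}
We run $k$ copies of the system of Lemma \ref{lem:machine}. Put $\bar W = \diag(W,\dots,W)$, $\bar F(x) = (\bar Wx)_+$, and $G = \diag(c^T,\dots,c^T)$. Let $v = \lambda(Ve_1,\dots,Ve_k)$, with a rational $\lambda > 0$ such that $\|v\| \leq 1$. Then $G\bar F^t(v) = \lambda g_t$. Let $O$ be the set of nonnegative multiples of the vectors $\bar F^t(v)$, $t \geq 0$. The map $\bar F$ preserves $O$ and has Lipschitz constant at most $\frac12$.

For every $t \in \Z$ introduce nonnegative variables $x_t,y_t \in \R^{k\ell}$ and $s_t,h_t \in \R$. Put $\zeta_t = \bar Wx_{t-1} + s_tv$ and
\[ R_t = \|x_t - y_t - \zeta_t\|^2 + 2\langle x_t,y_t \rangle + s_t\langle \one,x_{t-1} \rangle, \qquad R = \sum_t R_t. \]
The variable $s_t$ starts a trajectory, and the last term of $R_t$ penalizes doing so while another one is running. We claim that for finitely supported variables the distances $\delta_t = \dist(x_t,O)$ satisfy
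\begin{equation} \label{errorbound}
\sum_t \delta_t^2 \leq 8R.
\end{equation}
For scalars $x,y \geq 0$ and $\zeta \in \R$ we have
\[ (x-y-\zeta)^2 + 2xy = (x-\zeta)^2 + y^2 + 2y\zeta = x^2 - 2x\zeta + (y+\zeta)^2 \geq (x - \zeta_+)^2, \]
using the second expression if $\zeta \geq 0$ and the third otherwise. Comparing $(\zeta_t)_+$ with $\bar F(x_{t-1})$ and with $s_tv \in O$, we also get
\[ \dist((\zeta_t)_+,O) \leq \min\big( \tfrac12\delta_{t-1} + s_t,\ \|x_{t-1}\| \big) \leq \tfrac12\delta_{t-1} + \sqrt{s_t\langle \one,x_{t-1} \rangle}. \]
Hence $\delta_t \leq \frac12\delta_{t-1} + \sqrt{2R_t}$, and the triangle inequality gives \eqref{errorbound}.

Order the variables by time. Let $\alpha$ be an integer exceeding the moduli of all entries of the matrix of the form $2R + \sum_t h_t^2$, and consider
\[ Q_p = \frac{p_1}{\alpha}\Big( 2R + \sum_t h_t^2 \Big) + 2\varepsilon\sum_t h_t\langle p,Gx_t \rangle. \]
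Its matrix has period and bandwidth depending only on $k$.

Let $p \in K$. The functional $\langle p,G\,\cdot\, \rangle$ is nonnegative on $O$ and has norm at most $\sqrt{2k}\,p_1$. If $2\alpha\varepsilon\sqrt{2k} \leq 1$, then by \eqref{errorbound}
\[ Q_p \geq \frac{p_1}{\alpha}\Big( 2R + \sum_t (h_t^2 - h_t\delta_t) \Big) \geq \frac{p_1}{\alpha}\Big( 2R - \frac14\sum_t \delta_t^2 \Big) \geq 0. \]
Let now $p \notin K$, so that $\langle g_\tau,p \rangle < 0$ for some $\tau$. Take $s_0 = 1$ and $h_\tau = h > 0$. For $t \geq 0$ take $x_t = \bar F^t(v)$ and $y_t = (-\zeta_t)_+$, and set all other variables to zero. This sequence is square summable and has $R = 0$. Thus $Q_p = p_1h^2/\alpha + 2\varepsilon\lambda h\langle g_\tau,p \rangle$, which is negative for small $h$.

The lemma follows by applying Lemma \ref{lem:toeplitz} to the matrix of $Q_p$ and the number $p_1$.
\end{proof}

\section{Structure of the faces} \label{sec:faces}

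The section just obtained is not a face, since the summands of $Q_p$ can be varied separately. We now add diagonals to $b$ until the zeros determine all entries in terms of $p$.

Fix a rational $\varepsilon \leq \frac12$ as in Lemma \ref{lem:section}, smaller than all non-zero numbers among $|\gamma|$ and $|2\gamma^2-1|$, $\gamma \in \Gamma$. Let ${\cal V}$ consist of the functionals $0$, $\pm\varepsilon p_j$, and $\gamma p_1$ with $\varepsilon \leq |\gamma| \leq 1$. By \eqref{order}, evaluation at $p \in K \setminus \{0\}$ orders ${\cal V}$ totally and independently of $p$. Inequalities and maxima of coefficients refer to this order.

\begin{definition}
A family $a$ is {\sl admissible} if $a_0 = p_1$, all coefficients lie in ${\cal V}$, and $T(a(p))$ is copositive exactly for $p \in K$. A lag $l$ is {\sl negative} if $a_l < 0$, {\sl blocked} if $a_l = p_1$, and {\sl antipodal} if $a_l = -p_1$. It is {\sl triangular} if $a_l = -\gamma p_1$ and $a_{2l} = (2\gamma^2-1)p_1$ for some $\gamma \in (0,1)$.

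Two lags are {\sl linked} if they are joined by a chain of steps $l \mapsto -l$ and $l \mapsto l+d$, where in the latter $d$ is antipodal and $a_l + a_{l+d} = 0$.
\end{definition}

Being linked is an equivalence relation. Every antipodal lag is linked to 0. The family of Lemma \ref{lem:section} is admissible.

Let $b$ be any admissible family of bandwidth $m$. Choose an integer $D > 20m$ with $D \equiv 1$ modulo 5, and write
\[ [\nu,s] = \nu D + 5s, \qquad |\nu| \leq 4, \quad |s| \leq 2m. \]
These lags are distinct, and they are divisible by 5 only if $\nu = 0$. We define three kinds of {\it extensions} $a$ of $b$. In each of them $a_{5s} = b_s$. The coefficients with $\nu > 0$ are listed below, those with $\nu < 0$ are given by symmetry, and all others vanish.
\begin{itemize}
\item[(A)] Given $l$ with $0 < b_l < p_1$, put $a_{[1,0]} = -p_1$ and $a_{[1,l]} = -b_l$. Block all other lags $[\nu,s]$ with $\nu = 1,2$.
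\item[(B)] Given $\gamma \in (0,1)$ with $\gamma p_1,(2\gamma^2-1)p_1 \in {\cal V}$, put $a_{[1,0]} = -\gamma p_1$ and $a_{[2,0]} = (2\gamma^2-1)p_1$. Block all other lags $[\nu,s]$ with $\nu = 1,\dots,4$.
\item[(C)] Given a blocked lag $f \geq 0$ of $b$, put $a_{[1,0]} = a_{[1,f]} = -p_1$ and
\[ a_{[1,s]} = \max(0,-b_s,-b_{s-f}), \qquad s \neq 0,f. \]
Block the lags $[2,0]$, $[2,f]$, $[2,2f]$.
\end{itemize}

\begin{lemma} \label{lem:extension}
Each of these extensions is admissible.
\end{lemma}

\begin{proof}
The principal submatrix of $T(a)$ on a coset of $5\Z$ is $T(b)$. Hence $T(a(p))$ is not copositive for $p \notin K$. Suppose that $S$ is critical for $T(a(p))$ with $p \in K \setminus \{0\}$. Then $S$ is not contained in a coset of $5\Z$. Its graph is connected, so it has an edge whose length is a {\it new} lag, i.e., one with $\nu \neq 0$. Also $|S| \geq 3$, since $|a_l| \leq a_0$ for all $l$. By Lemma \ref{lem:critical}(b), no two points of $S$ differ by a blocked lag.

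Let $d$ be an antipodal lag such that
\begin{equation} \label{probe}
a_x + a_{x+d} \geq 0 \qquad \mbox{for all negative lags } x.
\end{equation}
The substitution $x \mapsto -x-d$ shows that this inequality then holds for all $x$. So $T(a)(e_i + e_{i+d}) \geq 0$ for all $i$. By Lemma \ref{lem:critical}(a), no two points of $S$ differ by $d$.

(A) Put $\mu = [1,l]$. If $x$ is negative, then $x + D$ is blocked, except when $x = -\mu$, and in that case $a_x + a_{x+D} = 0$. So $D$ satisfies \eqref{probe}, and $S$ has an edge of length $\mu$. Some third point is adjacent to one of its ends. Its distance from the other end is $|\mu + x|$ for a negative lag $x \notin \{-\mu,\pm D\}$. Hence $x = \mu$ or $x = 5s$ with $0 < |s| \leq m$. Then $\mu + x$ is blocked or equals $D$, a contradiction.

(B) A new edge has length $D$ or $2D$. If it shared a vertex with an old edge, their other ends would differ by a blocked lag. So all edges are new. Since $3D$ and $4D$ are blocked, $S = \{i,i+D,i+2D\}$ for some $i$. The submatrix on this set is $p_1$ times the Gram matrix of three unit vectors in the plane with consecutive angles $\arccos(-\gamma)$. It is positive semi-definite, a contradiction.

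(C) The new negative lags are $\pm[1,e]$ with $e \in \{0,f\}$. It suffices to check \eqref{probe} for $d = [1,e]$. If $x$ is a new negative lag, then $x+d$ is one of $0,\pm5f,[2,0],[2,f],[2,2f]$, and these are blocked. If $x = 5s$ is negative, then $s \neq 0,\pm f$. Hence $s+e \notin \{0,f\}$ and $a_{x+d} = a_{[1,s+e]} \geq -b_s$.
\end{proof}

An extension multiplies the old lags by 5 and preserves their coefficients and links. In a sequence of extensions we identify each lag with its successive multiples.

\begin{lemma} \label{lem:rigid}
There is an admissible family $a$, of bandwidth bounded in terms of $k$ and rational if $K$ is effective, which has lags $\mu_2,\dots,\mu_k$ and positive antipodal lags $d,d'$ such that:
\begin{itemize}
\item[(i)] $a_{\mu_j} = -\varepsilon p_j$ and $a_{\mu_j+d} = a_{\mu_j+d'} = \varepsilon p_j$ for $j = 2,\dots,k$;
\item[(ii)] every lag with non-zero coefficient is linked to 0, to some $\mu_j$, to a triangular lag, or to twice a triangular lag;
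\item[(iii)] $d$ and $d'$ are coprime and of opposite parity;
\item[(iv)] if $l \geq 0$ and $a_l = 0$, then $a_{l+d} = 0$.
\end{itemize}
\end{lemma}

\begin{proof}
We extend the family $b$ of Lemma \ref{lem:section} in three stages.

First apply (A) once for each lag $l > 0$ of the original family with $0 < b_l < p_1$. This links $l$ to a negative lag. Afterwards every lag with non-zero coefficient is blocked or linked to a negative lag. For $j \geq 2$ let $\mu_j$ be the last lag $[1,l]$ created with coefficient $-\varepsilon p_j$. Apart from $\pm\mu_j$, every lag with this coefficient had the form $5s$ in that extension, with $s \neq 0,l$. So it differs from $\mu_j$ by the blocked lag $[1,l-s]$.

Next apply (B) once for each $\gamma \in (0,1)$ such that $-\gamma p_1$ occurs after the first stage. This is allowed by the choice of $\varepsilon$, also for $\gamma = \varepsilon$. It creates a triangular lag which differs by a blocked lag from every older lag with coefficient $-\gamma p_1$. Up to sign, the other new lags are its double and blocked lags.

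Finally apply (C) once for each blocked lag $f > 0$ present after the second stage, and then twice with $f = 0$. In such an extension the lags $5f,[2,0],[2,f],[2,2f]$ are blocked and are sums of two antipodal lags. Hence they are linked to 0. A lag $[1,s]$ with positive coefficient is linked to the negative lag $5s$ or $5(s-f)$, according to which term attains the maximum. If $b_s = b_{s-f} < 0$, it is linked to both, and so these two become linked. Thus the third stage links all old blocked lags to 0, and it links old negative lags which have equal coefficients and a blocked difference. Each lag it creates with non-zero coefficient is linked to an older such lag. This proves (ii).

In the last two extensions choose first an odd $D = D_1$ and then a power $D = D_2$ of 16. Put $d' = 5D_1$ and $d = D_2$. Then (i) and (iii) hold. In the last extension, the lags $\geq d$ with non-zero coefficient are $2d$ and some of the lags $d + 5s$ with $b_s \neq 0$. This gives (iv). The number of extensions and the integers $D$ can be bounded in terms of the bandwidth of $b$.
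\end{proof}

We are now able to prove the main result.

\begin{theorem} \label{thm:main}
For every $k \geq 1$ there is an $m$ such that for every proper cone $K \subset \R^k$ there is an injective linear map $a: \R^k \to \R^{m+1}$ with the following properties.
\begin{itemize}
\item[(i)] $a(p) \in {\cal T}_m$ if and only if $p \in K$.
\item[(ii)] $\{ T(a(p)) \,|\, p \in K \}$ is a face of ${\cal C}^{\Z}$. In particular, $a(K)$ is a face of ${\cal T}_m$.
\item[(iii)] For $n > 8m^2$ put $K_n = \{ p \,|\, C_n(a(p)) \in {\cal C}^n \}$. Then $\{ C_n(a(p)) \,|\, p \in K_n \}$ is a face of ${\cal C}^n$. The cones $K_n$ contain $K$, and their intersections with the unit sphere converge to that of $K$ in the Hausdorff metric.
\end{itemize}
The map $a$ can be chosen rational if and only if $K$ is effective.
\end{theorem}

\begin{proof}
Take the family $a$ of Lemma \ref{lem:rigid}. It is injective and satisfies (i). Consider the following linear equations on an arbitrary symmetric matrix $X$. For every antipodal lag $e$, every $l$ with $a_l + a_{l+e} = 0$, and every $i$, we require
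\begin{equation} \label{eq:link}
X_{i,i+l} + X_{i,i+l+e} = 0.
\end{equation}
For every triangular lag $l$, with $a_l = -\gamma p_1$, and every $i$, we require
\begin{equation} \label{eq:tri}
X_{j,i} + 2\gamma X_{j,i+l} + X_{j,i+2l} = 0, \qquad j = i,\ i+l,\ i+2l.
\end{equation}
All these equations have the form $(Xu)_j = 0$ with $u \geq 0$. For each $u$ they include all $j$ in its support, so they imply $u^TXu = 0$. By Lemma \ref{lem:face} the copositive solutions form a face. Every $T(a(p))$ is a solution, and for (ii) it remains to show that there are no others.

Let $X$ be a solution. For $l \in \{0,\mu_2,\dots,\mu_k\}$ and $e \in \{d,d'\}$, equation \eqref{eq:link} at the lags $l$ and $-l-e$ gives
\[ X_{i,i+l} = -X_{i,i+l+e} = X_{i+e,i+l+e}. \]
Since $d,d'$ are coprime, these $k$ diagonals of $X$ are constant. Choose $p$ such that they agree with those of $T(a(p))$, and subtract $T(a(p))$ from $X$. We must show that now $X = 0$.

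As the main diagonal vanishes, \eqref{eq:tri} is a homogeneous system in the three entries $X_{i,i+l},X_{i+l,i+2l},X_{i,i+2l}$, with determinant $\pm4\gamma$. So the diagonals $l$ and $2l$ vanish for triangular $l$. By \eqref{eq:link} vanishing of a diagonal propagates along links. By Lemma \ref{lem:rigid}(ii), all diagonals $l$ with $a_l \neq 0$ vanish. For $l > m$, repeated use of \eqref{eq:link} gives
\[ (-1)^{d'}X_{i,i+l} = X_{i,i+l+dd'} = (-1)^dX_{i,i+l}, \]
so $X_{i,i+l} = 0$. Each remaining lag $0 < l \leq m$ is linked to a lag in $(m,m+d]$ by Lemma \ref{lem:rigid}(iv). Hence $X = 0$, which proves (ii).

For (iii), read the indices modulo $n$, and impose \eqref{eq:link} only when $|l|,|l+e| < n-m$. In this range the diagonals of $C_n(a)$ are given by $a$, so every $C_n(a(p))$ is a solution. To determine the diagonals $0 \leq l \leq n/2$, the argument above uses only lags of modulus at most $n/2 + dd' \leq n/2 + m^2 < n - m$. It therefore applies unchanged. The inclusion $K \subset K_n$ and the convergence follow from Lemma \ref{lem:circ} and compactness of the sphere.

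If $K$ is effective, then $a$ is rational by construction. Conversely, if $a$ is rational, then the inequalities $x^TT(a(p))x \geq 0$, with $x \geq 0$ rational and finitely supported, form a recursively enumerable system defining $K$.
\end{proof}

Recall that a set of integers is $\Pi_2^0$ if it is defined by a formula $\forall i\,\exists j$ with a decidable predicate. If $E_1,E_2,\dots \subset \{0,1,\dots\}$ is the standard list of recursively enumerable sets, then $\{ e \,|\, E_e \mbox{ is infinite} \}$ is $\Pi_2^0$-complete \cite{Soare}.

\begin{corollary} \label{cor:extreme}
For every sufficiently large $m$, the set of integer symbols which generate an extreme ray of ${\cal T}_m$ is $\Pi_2^0$-complete. In particular, neither this set nor its complement is recursively enumerable. The problem remains $\Pi^0_2$-hard when the symbol is promised to lie in ${\cal T}_m$.
\end{corollary}

\begin{proof}
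Let $\Sigma$ consist of the numbers $2^{-e}$ and $2^{-e} + 2^{-e-i-1}$, where $e \geq 1$ and $i \in E_e$. Put
\[ Y = \{ (x,y) \in [-2,2]^2 \,|\, y \geq 2\sigma x - \sigma^2\ \forall\, \sigma \in \Sigma \}. \]
The cone $K \subset \R^3$ over $Y$ is proper and effective. For $\sigma = 2^{-e}$, a segment in $Y$ with midpoint $(\sigma,\sigma^2)$ must lie on the supporting line $y = 2\sigma x - \sigma^2$. The point of this line with $x = \sigma + \delta$ satisfies the inequality for $\sigma' \in \Sigma$ if and only if $(\sigma'-\sigma)^2 \geq 2\delta(\sigma'-\sigma)$. Hence $(\sigma,\sigma^2)$ is extreme if and only if $\sigma$ is not isolated in $\Sigma$, that is, if and only if $E_e$ is infinite. Applying the rational map of Theorem \ref{thm:main} and clearing denominators proves hardness.

Membership in ${\cal T}_m$ is a universal statement about rational test vectors. A non-zero $a \in {\cal T}_m$ is extremal if and only if for every integer $N \geq 1$ there is no $b \perp a$ with $\|b\| = 1/N$ and $a \pm b \in {\cal T}_m$. By compactness, this holds for a given $N$ if and only if finitely many rational test vectors exclude all such $b$. For given test vectors this is decidable by Tarski's theorem. So the set is $\Pi_2^0$.
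\end{proof}

\section{Sections of the dual cone} \label{sec:dual}

The {\it autocorrelation} of a square summable sequence $x$ is the vector $r \in \R^{m+1}$ with $r_l = \sum_i x_ix_{i+l}$. With the pairing $\langle a,r \rangle = a_0r_0 + 2\sum_{l \geq 1} a_lr_l$ we have $\langle a,r \rangle = x^TT(a)x$. The autocorrelations of finitely supported nonnegative sequences form a convex cone, because sequences can be placed far apart. Its closure is the dual cone ${\cal T}_m^*$.

\begin{theorem} \label{thm:dual}
For every $k \geq 1$ there is an $m$ such that for every proper cone $K \subset \R^k$ there is an injective linear map $r: \R^k \to \R^{m+1}$ with $K = \{ p \,|\, r(p) \in {\cal T}_m^* \}$. If $K$ is effective, then $r$ can be chosen rational.
\end{theorem}

\begin{proof}
Assume \eqref{order} and use the notation of Lemma \ref{lem:machine}. Let $z$ be a sequence of nonnegative blocks $z_t = (x_t,y_t,q_t,\eta_t,\sigma_t,s_t)$, where $x_t,y_t \in \R^\ell$, $q_t \in \R^k$, and the other entries are scalars. Put
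\begin{align*}
R_t = {}& \|x_t - y_t - Wx_{t-1} - Vq_t - \eta_tc'\|^2 + \langle x_t,y_t \rangle \\
&+ (\langle \one,q_t \rangle + \eta_t)\langle \one,x_{t-1} \rangle + (\langle c,x_t \rangle - \sigma_t)^2 + s_t\eta_t
\end{align*}
and $R = \sum_t R_t$. Apply Lemma \ref{lem:toeplitz} with $P$ the block length and $w = 2P$. Let $\rho(z) \in {\cal T}_m^*$ be the autocorrelation of $\hat z$.

Let $K_1 = \{ p \in K \,|\, \langle \one,p \rangle = 1 \}$. For $p \in K_1$ and $\eta \in \{0,3^{-1},3^{-2},\dots\}$ define $z(p,\eta)$ as follows. Put $q_0 = p$, $\eta_0 = \eta$, and $x_t = F^t(Vp + \eta c')$ for $t \geq 0$. All other entries $x_t,q_t,\eta_t,s_t$ vanish, and $y_t,\sigma_t$ are determined by $R = 0$. By Lemma \ref{lem:machine} this sequence is nonnegative. It is linear in $p$ for $\eta = 0$ and finitely supported for $\eta > 0$. Since $F$ is a contraction, it depends continuously on $(p,\eta)$ as a square summable sequence.

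Let $H \subset {\cal T}^*_m$ be the convex cone generated by the vectors $\rho(z(p,\eta))$ with $p$ rational and $\eta > 0$. By continuity, the vectors $\rho(z(p,0))$, $p \in K_1$, form a bounded subset of its span. A large multiple $r^*$ of a relative interior point of $H$ therefore satisfies $r^* - \rho(z(p,0)) \in H$ for all $p \in K_1$. If $V$ is rational, then $H$ has rational generators and we take $r^*$ rational.

Let $e$ be the sequence whose only non-zero entry is $s_0 = 1$. The expression
\begin{equation} \label{rmap}
r(p) = r^* - \rho(z(p,0)) + \rho(z(p,0) + e), \qquad p \in K_1,
\end{equation}
is affine in $p$ and involves only finitely many entries of $z(p,0)$. It extends to a linear map on $\R^k$, which is rational if $V$ is. By construction $r(K) \subset {\cal T}_m^*$.

Now let $\bar p \notin K$, and choose $\tau$ with $\langle g_\tau,\bar p \rangle < 0$. We claim that $R_t = \dots = R_{t+\tau} = 0$ implies $s_t\langle g_\tau,q_t \rangle \geq 0$. Indeed, if $s_t > 0$ and $q_t \neq 0$, then $\eta_t = 0$, $x_{t-1} = 0$, and $x_t = Vq_t$. The states $F^j(Vq_t)$ are non-zero, so by induction $q_{t+j} = 0$, $\eta_{t+j} = 0$, and $x_{t+j} = F^j(Vq_t)$ for $1 \leq j \leq \tau$. Hence $\langle g_\tau,q_t \rangle = \sigma_{t+\tau} \geq 0$.

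By compactness, for every $\delta > 0$ there is thus an $M$ such that
\[ M(R_t + \dots + R_{t+\tau}) + s_t\langle g_\tau,q_t \rangle + \frac{\delta}{\tau+2}\big( \|z_{t-1}\|^2 + \dots + \|z_{t+\tau}\|^2 \big) \geq 0 \]
for all $z \geq 0$. Summing over $t$, we see that $(\tau+1)MR + \sum_t s_t\langle g_\tau,q_t \rangle + \delta\|z\|^2$ is copositive. It has period $P$ and bandwidth $w$, so by Lemma \ref{lem:toeplitz} it equals $\langle b,\rho(z) \rangle$ for some $b \in {\cal T}_m$.

All sequences entering \eqref{rmap}, including those which make up $r^*$, have $R = 0$. Only the last one has $s \neq 0$. Since $\|z\|^2 = 2\rho(z)_0$, we obtain
\[ \langle b,r(p) \rangle = \langle g_\tau,p \rangle + 2\delta\, r(p)_0 \]
for $p \in K_1$, and by linearity for all $p$. For $p = \bar p$ and small $\delta$ this is negative, so $r(\bar p) \notin {\cal T}_m^*$. Finally, $r$ is injective because $K$ contains no line.
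\end{proof}

\begin{corollary}
There is an $m$ for which it is undecidable whether a rational vector in $\R^{m+1}$ is a limit of autocorrelations of nonnegative sequences.
\end{corollary}

\begin{proof}
Let $E$ be a recursively enumerable, undecidable set of positive integers, and put $\omega = 1 - \sum_{e \in E} 4^{-e}$. The cone $0 \leq p_2 \leq \omega p_1$ is proper and effective. A membership test for its rational points would compute $\omega$ and hence decide $E$.
\end{proof}

\section{Matrices of bandwidth 2} \label{sec:penta}

In this section we compute ${\cal T}_2$. We use two results of \cite[Sections 2 and 7.2]{H17}, both valid for $n \geq 5$. First, a matrix in ${\cal C}^n$ with zeros supported on all cyclic intervals of length $n-2$ is positive semi-definite or exceptional. Second, the matrix $C_n(a^n)$ given by \eqref{corner} is copositive and has such zeros, so that $T_{n-2}(a^n) \succeq 0$. Note that $\gamma_n$ increases from $\gamma_5 = 1$ to the limit 4.

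\begin{theorem} \label{thm:penta}
Let $a = (a_0,a_1,a_2)$.
\begin{itemize}
\item[(i)] Suppose $a_2 > 0$ and $\gamma_n \leq -a_1/a_2 \leq \gamma_{n+1}$ for some $n \geq 5$. Then $a \in {\cal T}_2$ if and only if $T_{n-2}(a) \succeq 0$. If $T_{n-2}(a)$ is positive semi-definite and singular, then $C_n(a)$ is exceptional with circulant zero support set.
\item[(ii)] In all other cases, $a \in {\cal T}_2$ if and only if the numbers $a_0$, $a_0+a_1$, $a_0+2a_2$, $a_0+2a_1+2a_2$ are nonnegative.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $a = (\alpha,-\gamma,1)$, and let $\alpha(\gamma)$ be the least $\alpha$ for which $T = T(a)$ is copositive. This function is convex and continuous. We use two observations.
\begin{itemize}
\item[(1)] If $T_L \succeq 0$ and some $u \geq 0$ with support $\{1,\dots,L\}$ satisfies $Tu \geq 0$, then $T$ is copositive. Indeed, by Lemma \ref{lem:critical}(a),(c) a critical set would be an interval of length less than $L$.
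\item[(2)] If $T_L$ is singular, then $T_{L+2} \not\succeq 0$. Indeed, if $x_j$ is the last non-zero entry of a kernel vector, then $x^TTx = 0$ but $(Tx)_{j+2} = x_j$.
\end{itemize}
The cosine polynomial of $a^n$ is $4(\cos\theta - \cos\frac{\pi}{n})(\cos\theta - \cos\frac{3\pi}{n})$. Hence $T(a^n)$ annihilates the sequence $\sin\frac{j\pi}{n}\sin\frac{(j+1)\pi}{n}\sin\frac{(j+2)\pi}{n}$. Let $v^n \geq 0$ be its restriction to $1 \leq j \leq n-3$. The sequence has three consecutive zeros on either side of this interval, so
\begin{equation} \label{bump}
T(a^n)v^n = v^n_1(e_{-1} + e_{n-1}).
\end{equation}
By (1), $T(a^n)$ is copositive. As $v^n$ is a zero, $\alpha(\gamma_n) = \alpha_n$.

Let $\gamma_n < \gamma < \gamma_{n+1}$ and $\alpha = \alpha(\gamma)$. The cosine polynomials of $a^n$ and $a^{n+1}$ are negative at $2\pi/n$, and by convexity so is that of $a$. Hence $T$ is not positive semi-definite, and $T_L$ has at least two negative eigenvalues for large $L$. By Lemma \ref{lem:critical}(d), the critical intervals for smaller values of $\alpha$ have bounded length. In the limit we obtain a finitely supported zero of $T$. Its restriction to a maximal interval of its support is again a zero.

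Let $u$ be a zero with support $\{1,\dots,L\}$ and $L$ minimal. Then $T_L \succeq 0$ has corank 1, and $u$ is palindromic. Moreover $Tu \geq 0$, with equality on the support. We claim that $(Tu)_0 > 0$.

Otherwise $Tu = u_1(e_{-1} + e_{L+2})$. With $N = L+3$, this means
\[ (z^4 - \gamma z^3 + \alpha z^2 - \gamma z + 1)\sum_j u_jz^{j-1} = u_1(z^N+1). \]
The roots of the first factor are then $e^{\pm i\theta},e^{\pm i\theta'}$, where $0 < \theta < \theta' < \pi$ are odd multiples of $\pi/N$. The second factor does not vanish at $e^{i\pi/N}$, since its terms lie in an open half-plane. So $\theta = \pi/N$. By \eqref{bump}, the polynomial with coefficient vector $v^N$ vanishes at all roots of $z^N+1$ except $e^{\pm i\pi/N}$ and $e^{\pm 3i\pi/N}$. If $\theta' > 3\pi/N$, then Parseval's identity on the roots of $z^N+1$ gives $(v^N)^TTv^N < 0$. Hence $\theta' = 3\pi/N$ and $\gamma = \gamma_N$, which is excluded. This proves the claim.

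Now perturb $\gamma$ and adjust $\alpha$ so that $T_L$ stays positive semi-definite and singular. Its corank remains 1, its kernel vector $u$ remains positive, and $Tu \geq 0$ by the claim. By (1), again $\alpha = \alpha(\gamma)$, and $L$ is again minimal. So $L$ is constant on $(\gamma_n,\gamma_{n+1})$. By continuity, $\alpha(\gamma)$ is the least $\alpha$ with $T_L \succeq 0$ on the closed interval. Since $T_{n-3}(a^n)$ is singular, (2) gives $L \leq n-2$. Since $T_L(a^{n+1})$ is singular and $T_{n-1}(a^{n+1}) \succeq 0$, it also gives $L \geq n-2$.

For $\alpha = \alpha(\gamma)$ there is thus a zero $u$ with support $\{1,\dots,n-2\}$. At $\gamma_{n+1}$ take $v^{n+1}$, and at $\gamma_n$ the sum of $v^n$ and its shift. The cyclic shifts of $u$ are zeros of the copositive matrix $C_n(a)$. As $(C_n(a)u)_n \geq u_{n-2} > 0$, this matrix is not positive semi-definite, and so it is exceptional.

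(ii) Necessity follows by testing on $(1)$, on $(1,1)$, and on long sequences $(1,0,1,0,\dots)$ and $(1,1,\dots)$. Conversely, we have $a_2 \leq 0$, or $-a_1 < a_2$, or $-a_1 \geq 4a_2$. In each case the four inequalities express $a$ as a nonnegative symbol plus a nonnegative combination of $(2,-1,0)$, $(2,0,-1)$, $(6,-4,1)$, and $a^5 = (1,-1,1)$. All of these lie in ${\cal T}_2$.
\end{proof}

\section{Conclusions}

We have characterized the faces of the cones ${\cal T}_m$, as $m$ varies, up to linear isomorphism. They are exactly the finite-dimensional closed pointed convex cones, and all cones of a given dimension occur at a single bandwidth. In bandwidth 2, matrices with circulant zero support set account for the whole non-polyhedral part of the boundary. In large bandwidth, Corollary \ref{cor:extreme} rules out any algorithmic listing of the rational extreme rays.

The following questions are left open.
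\begin{itemize}
\item How fast must the bandwidth in Theorem \ref{thm:main} grow with $k$?
\item Can the face in Theorem \ref{thm:main} always be chosen exposed?
\item Is every proper cone a face, and not only a section, of some ${\cal T}_m^*$?
\item Does ${\cal T}_3$ admit an explicit description?
\end{itemize}

\appendix

\section{From periodic to Toeplitz matrices}

In this appendix we prove Lemma \ref{lem:toeplitz}. We first make the diagonal constant. We then place the indices on the integer line so that their differences identify them, and block all other short differences.

\begin{proof}[Proof of Lemma \ref{lem:toeplitz}]
Let $B$ be the matrix of the form
\[ (z'+z'')^TA(z'+z'') + \sum_i (\alpha - A_{ii})(z'_i - z''_i)^2, \]
where $z'_i$ and $z''_i$ have the indices $2i$ and $2i+1$. It has constant diagonal $\alpha$, its entries are those listed in (ii), and it takes the value $z^TAz$ at $z' = z'' = z/2$. Under the assumptions of (iii) it is copositive. It has bandwidth $w' = 2w+1$, and we fix a multiple $N > 2w'$ of its period $2P$. Congruences below are modulo $N$. Put
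\[ \phi(i) = 4^Ni + 4^{\,i \bmod N}, \qquad \Lambda = \{ \phi(i) - \phi(j) \,|\, i,j \in \Z \}, \qquad m = 3(w'+1)4^N. \]
If two sums of three values of $\phi$ are equal, then by uniqueness of expansions in base 4 the arguments have equal sums and equal multisets of residues. This has two consequences.
\begin{itemize}
\item[(1)] If $\phi(i) - \phi(j) = \phi(i') - \phi(j')$, then $i-j = i'-j'$, and $i \equiv i'$ or $i \equiv j$.
\item[(2)] If $\phi(i) + \phi(i') - \phi(j) - \phi(j') \in \Lambda$, then one of $i,i'$ is congruent to one of $j,j'$.
\end{itemize}
Define $b_{\phi(i)-\phi(j)} = B_{ij}$. This is consistent by (1), since for $i \equiv j$ the entry $B_{ij}$ equals $\alpha$ if $i = j$ and 0 otherwise. For $l \notin \Lambda$ put $b_l = \alpha$ if $|l| \leq m$ and $b_l = 0$ otherwise. Then (i) and (ii) hold.

For (iii), suppose that $B$ is copositive and $S$ is critical for $T(b)$. Then $|S| \geq 2$. We show that a translate of $S$ or $-S$ lies in $\phi(\Z)$. This is a contradiction, because the submatrix of $T(b)$ on $\phi(\Z)$ is $B$.

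By Lemma \ref{lem:critical}(b), any two points of $S$ at distance at most $m$ differ by an element of $\Lambda$. For an oriented edge $x \to y$ of the graph of $S$ we thus have $y - x = \phi(i) - \phi(j)$ with $0 < |i-j| \leq w'$. In particular, points joined by a path of at most three edges differ by an element of $\Lambda$. Call the residues of $j$ and $i$ the {\it tail} and the {\it head} of the edge. They are distinct, they are well defined by (1), and they determine $y-x$ because $N > 2w'$. Reversing the edge interchanges them.

By (2), two different edges leaving a vertex have the same tail or the same head, and they cannot have both. Since both relations are transitive, at a vertex of degree at least 2 either all outgoing edges have the same tail, or all have the same head. Call the vertex of {\it tail type} or {\it head type} accordingly.

Suppose that $x$ of tail type is adjacent to $y$ of head type, with $y - x = \phi(i) - \phi(j)$. Take neighbours $x' \neq y$ of $x$ and $y' \neq x$ of $y$. Then
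\[ x' - x = \phi(g) - \phi(j), \qquad y' - y = \phi(j) - \phi(g'), \]
where neither $g$ nor $g'$ is congruent to $i$ or $j$. Hence $y' - x' = \phi(i) + \phi(j) - \phi(g) - \phi(g')$ is not in $\Lambda$ by (2), a contradiction.

The vertices of degree at least 2 induce a connected subgraph, so they all have the same type. Replacing $S$ by $-S$ interchanges heads and tails. We may therefore assume that all edges leaving any vertex $x$ have a common tail $\tau(x)$. The head of an edge $x \to y$ is then $\tau(y)$. Translate $S$ so that one vertex $x$ equals $\phi(j)$ with $j \equiv \tau(x)$. Each of its neighbours $y$ equals $\phi(i)$ with $i \equiv \tau(y)$. By connectedness, $S \subset \phi(\Z)$.
\end{proof}

\end{document}
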